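# An exact memory threshold for linear row-action PageRank algorithms with consistency

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lagoa, Zaccarian and Dabbene gave an asynchronous PageRank algorithm that works on one row at a time, stores two variables per page, and is consistent: its estimate sums to one at every step. We determine how far it can be accelerated among linear, time-invariant rules whose coefficients depend only on the nonzero entries of the selected row. The teleportation vector is arbitrary, and in- and out-degrees are at most $\Delta\ge2$. On $n$ pages, every consistent rule with at most $\Delta$ variables per page asymptotically needs $\Omega(n^2)$ sweeps per digit of accuracy in the worst case. The two-variable algorithm attains this order, while $\Delta+1$ variables reduce it to $O(1)$. These results hold for both random and bounded-delay row selection. In the latter case, an $\Omega(n)$ bound holds even if the coefficients are tuned to $n$.

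**Keywords:** Distributed linear equations, PageRank, lower bounds

## 1. INTRODUCTION

The classical iterations of Jacobi and Gauss–Seidel compute PageRank at a rate per sweep that does not deteriorate as the network grows. Distributed methods with exponential convergence have been developed by, among others, You et al. (2017) and Suzuki and Ishii (2019).

Lagoa et al. (2017) asked in addition for *consistency*: the estimate should have the correct sum whenever the algorithm is stopped. Each step may use only one row of the system, and may read and modify only the pages appearing in that row. Their solution couples Kaczmarz projections with local averaging. They prove exponential convergence without quantifying the rate. The restriction to rows matters, since methods that push residuals along outgoing links (McSherry, 2005; Suzuki and Ishii, 2019) conserve a total mass naturally, but act on columns.

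The closest lower bound that we know is due to Olshevsky and Tsitsiklis (2011). They show that smooth averaging algorithms with one variable per node need $\Omega(n^2)$ rounds, and ask what extra variables can achieve. For synchronous averaging, one extra variable with tuned gains gives linear time (Olshevsky, 2017), and further memory does not help when only spectral bounds are known (Sarlette, 2016). These results do not settle the question for PageRank. An average depends on the whole network, whereas the influence of distant pages on a PageRank value decays geometrically.

We show that consistency alone forces quadratic time, until the memory reaches an exact threshold. For the linear rules defined in Section 2, with degrees at most $\Delta$ and arbitrary teleportation vector, the best worst-case number of sweeps per digit is asymptotically as follows.

| Requirement | Variables per page | Sweeps |
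|---|---|---|
| none | $d\ge1$ | $\Theta(1)$ |
| consistency | $2\le d\le\Delta$ | $\Theta(n^2)$ |
| consistency | $d\ge\Delta+1$ | $\Theta(1)$ |

Our main contribution is the lower bound in the second line. We show that a fast consistent rule must move a prescribed mass along each link, and must keep enough state to recover the mass still owed on each link. The proof uses two standard tools: covering graphs (Angluin, 1980) and Fourier analysis of spatially invariant systems (Bamieh et al., 2002).

## 2. PROBLEM STATEMENT AND DEFINITIONS

Fix $m\in(0,1)$ and an integer $\Delta\ge2$. Set $\alpha:=1-m$ and $\nu:=\Delta+1$. The Euclidean norm is denoted by $|\cdot|$. All networks satisfy the following assumption.

**Assumption 1.** The network is a directed graph on pages $1,\dots,n$, without self-links or repeated links, and is connected when directions are ignored. Each page $i$ has at most $\Delta$ incoming links and $n_i\in\{1,\dots,\Delta\}$ outgoing links.

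Let $a_{ki}=1/n_i$ if there is a link $i\to k$, and $a_{ki}=0$ otherwise. We wish to solve
$$Hx^*=g,\qquad H:=I-\alpha A. \tag{1}$$
Since $A$ is column stochastic, $\|H^{-1}\|_1\le1/m$ and $\mathbf 1^Tx^*=\mathbf 1^Tg/m$. PageRank with teleportation vector $v$ corresponds to $g=mv$, where $v$ is a probability vector.

Let $h_k^T$ be row $k$ of $H$. Its support $S_k$ consists of $k$ and the pages linking to $k$. Its *pattern* is the list of its nonzero entries, ordered by column.

**Definition 1.** A *rule with $d$ variables* assigns a vector $J$ and a matrix $F$ to each pattern. Page $k$ stores $w_k\in\mathbb R^d$, whose first entry is its estimate $z_k$. The initialization of page $k$ and the update upon selecting row $k$ are
$$w_k(0)=Jg_k,\qquad w_{S_k}^+=F\begin{bmatrix}g_{S_k}\\ w_{S_k}\end{bmatrix}, \tag{2}$$
where $J,F$ correspond to the pattern of row $k$. Pages outside $S_k$ are unchanged. The rule is *consistent* if $\mathbf 1^Tz=\mathbf 1^Tg/m$ at every step, for all networks, data $g\in\mathbb R^n$ and selection sequences.

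The read-only data $g$ are not counted in $d$. We impose no sign or size condition on the coefficients, and the auxiliary variables need not remain bounded.

Let $\kappa(j)$ be the row selected at step $j$. We consider two models.

**Assumption 2.** In the *deterministic* model, any $2n$ consecutive terms of $\kappa$ include every page. In the *random* model, the terms are independent and uniform.

A *sweep* is $n$ steps. The convergence factors per sweep on a network $G$ are
$$\rho_{\rm det}(G):=\sup_{g,\kappa}\limsup_{j\to\infty}|z(j)-x^*|^{n/j},\qquad
\rho_{\rm rnd}(G):=\sup_g\limsup_{j\to\infty}\big(\mathbb E|z(j)-x^*|\big)^{n/j}.$$
We write $\rho$ in statements that apply to both. By linearity, restricting the data to $g=mv$ does not change $\rho$. Define the *gap*
$$\gamma(n):=1-\max\{\rho(G): G\text{ has at most }n\text{ pages}\}.$$
A small positive gap corresponds to order $1/\gamma(n)$ sweeps per digit.

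**Problem 1.** For each $d\ge2$, find the best order of $\gamma(n)$ among consistent rules with $d$ variables.

**Remark 1.** The deterministic model satisfies Assumption 2 of Lagoa et al. (2017) with $N=2n$. Their theorem gives an estimate
$$|z(j)-x^*|\le K\mu^j|z(0)-x^*|. \tag{3}$$
If (3) holds for all $g$ and $\kappa$, then $\mu^n\ge\rho_{\rm det}(G)$, however large $K$ is.

## 3. TWO ALGORITHMS AND THEIR PROPERTIES

The first algorithm is Gauss–Seidel together with a record of what each link has delivered. Such records are familiar from running-sum consensus (Hadjicostis et al., 2016).

Page $k$ holds $z_k$, $x_k$, and a number $u_{ki}$ for each link $i\to k$. Initially $z=g/m$, $x=g$ and $u=0$. When row $k$ is selected, set $\delta_i:=\alpha a_{ki}x_i-u_{ki}$ for $i\in S_k\setminus\{k\}$, and
$$u_{ki}^+=u_{ki}+\delta_i,\quad z_i^+=z_i-\frac{\delta_i}{m},\quad x_k^+=x_k+\sum_i\delta_i,\quad z_k^+=z_k+\frac1m\sum_i\delta_i. \tag{4}$$

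**Proposition 1.** Algorithm (4) can be implemented as a consistent rule with $\Delta+1$ variables. It satisfies $\gamma(n)\ge m/2$ in both models.

*Proof.* The update preserves $\mathbf 1^Tz$ and the identities
$$x_k=g_k+\sum_iu_{ki},\qquad mz_k=x_k-\sum_lu_{lk}.$$
By the first identity, one of the $u_{ki}$ need not be stored. Thus $\Delta+1$ variables suffice.

Let $g=mv$. Since $x_k^+=g_k+\alpha(Ax)_k$, induction shows that $x$ is nondecreasing, $x\le x^*$, and $u_{ki}\le\alpha a_{ki}x_i$. The second identity then gives $z\ge x\ge0$. As $z$ and $x^*$ have the same sum,
$$|z-x^*|_1\le2\cdot\mathbf 1^T(x^*-x).$$

In the deterministic model, $x\ge\sum_{r=0}^t(\alpha A)^rg$ after $2nt$ steps, so $\rho_{\rm det}\le\sqrt\alpha$. In the random model, each step multiplies the expectation of $\mathbf 1^T(x^*-x)$ by $1-m/n$, so $\rho_{\rm rnd}\le e^{-m}$. Both bounds are at most $1-m/2$. ◇

Without consistency, the variable $x$ alone achieves the same gap.

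The second algorithm is that of Lagoa et al. (2017). Let $I-L_k$ be the orthogonal projection that replaces the entries in $S_k$ by their mean. Writing $x$ for their $z-b$, the algorithm is
$$x^+=x-\frac{h_k(h_k^Tx-g_k)}{|h_k|^2},\qquad z^+=z-L_k(z-x^+),\qquad x(0)=z(0)=\frac gm. \tag{5}$$
It is a consistent rule with two variables.

**Proposition 2.** Algorithm (5) satisfies $\gamma(n)\ge c/n^2$ in both models, where $c>0$ depends only on $m$ and $\Delta$.

*Proof.* Put $\Gamma_k:=h_kh_k^T/|h_k|^2$, $e_1:=x-x^*$ and $e_2:=z-x^*$. Then
$$e_1^+=(I-\Gamma_k)e_1,\qquad e_2^+=(I-L_k)e_2+L_ke_1^+,\qquad \mathbf 1^Te_2=0.$$

*The Kaczmarz steps.* We have $\|H\|_2^2\le\|H\|_1\|H\|_\infty\le2\nu$ and $|Hy|\ge m|y|/\sqrt n$. Consider $2n$ deterministic steps starting from $e_1=y$, with increments $\delta_1,\dots,\delta_{2n}$. Each row residual vanishes at some point, so $|h_k^Ty|\le\sum_r|h_k^T\delta_r|$. Hence
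$$\frac{m^2}{n}|y|^2\le|Hy|^2\le2n\sum_r|H\delta_r|^2\le4\nu n\sum_r|\delta_r|^2.$$
By orthogonality, the last sum is the decrease of $|e_1|^2$ over these steps.

*The averaging steps.* We use the cut argument of Nedić et al. (2009). Let $y\perp\mathbf 1$, and sort its entries as $y_{(1)}\ge\dots\ge y_{(n)}$. Cut $r$ separates the first $r$ pages in this order from the rest. By connectivity, some support $S_k$ crosses each cut.

Apply the matrices $I-L_k$ for $2n$ deterministic steps. Until cut $r$ is first crossed, the entries on its two sides remain at least $y_{(r)}$ and at most $y_{(r+1)}$. A step that is the first to cross cuts $r_1<\dots<r_l$ therefore lowers the squared norm by at least $\frac12(y_{(r_1)}-y_{(r_l+1)})^2$. The total decrease is at least
$$\frac12\sum_{r=1}^{n-1}(y_{(r)}-y_{(r+1)})^2\ge\frac{(y_{(1)}-y_{(n)})^2}{2n}\ge\frac{|y|^2}{2n^2}.$$

*The cascade.* Over $2n$ deterministic steps, we obtain $|e_1'|\le\beta|e_1|$ and $|e_2'|\le\beta|e_2|+2n|e_1|$, with $\beta=1-c_1/n^2$. Thus $\rho_{\rm det}\le\sqrt\beta$.

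For the random model, assigning each cut to one support that crosses it gives $\sum_k|L_ky|^2\ge|y|^2/(2n^2)$ for $y\perp\mathbf 1$. Also, $\sum_k|\Gamma_ky|^2\ge m^2|y|^2/(\nu n)$ for every $y$. The root mean squares $E_1,E_2$ of $|e_1|,|e_2|$ therefore satisfy, at each step,
$$E_1^+\le\beta'E_1,\qquad E_2^+\le\beta'E_2+E_1,\qquad \beta'=1-c_2/n^3.$$
Hence $\rho_{\rm rnd}\le e^{-c_2/n^2}$. Both $c_1,c_2>0$ depend only on $m$ and $\Delta$. ◇

## 4. CONVERGENCE ANALYSIS BELOW THE THRESHOLD

Fix a consistent rule with $d\le\Delta$ variables. Consistency at time zero, for every $g$, forces $z(0)=g/m$.

We first introduce error coordinates on the links. For a link $i\to k$, let $f_{ki}$ be the sum of $z_i-z_i^+$ over all past selections of row $k$. Define
$$f^*_{ki}:=\frac{\alpha}{m}a_{ki}x_i^*,\qquad \eta_{ki}:=f_{ki}-f^*_{ki}.$$
Then
$$z_k-x_k^*=\sum_i\eta_{ki}-\sum_l\eta_{lk}. \tag{6}$$
Indeed, (1) gives this identity at time zero, and consistency preserves it. The vector $\eta$ is used only in the analysis. Each selection acts linearly on the *extended state* $\xi:=(g,w,\eta)$.

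Let $\mathcal K$ be the complete directed graph on $\nu$ pages. Its extended state has dimension $D:=\nu(1+d+\Delta)\le2\nu^2$. Let $T_k$ be the matrix describing a selection of row $k$ on $\mathcal K$, and set
$$\begin{aligned}
X&:=T_\nu\cdots T_1,& M&:=X &&\text{(deterministic model)},\\
X&:=\textstyle\sum_k(T_k-I),& M&:=e^X &&\text{(random model)}.
\end{aligned}\tag{7}$$

The first lemma shows that the rule has too little memory to settle every link of $\mathcal K$.

**Lemma 1.** In each model there are a link $p\to q$ of $\mathcal K$, a vector $x\in\mathbb R^\nu$ and a finite selection sequence $\sigma$ with the following property. If $\bar\xi$ is the state reached along $\sigma$ with data $g=Hx$, then the $\eta_{qp}$ coordinate of $M^t\bar\xi$ does not tend to zero.

In the deterministic model, $\sigma$ can be taken to be an initial segment of $1,\dots,\nu,1,\dots,\nu,\dots$ of length at most $D\nu$.

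*Proof.* Consider all runs on $\mathcal K$, for all data, along the cyclic sequence in the deterministic model and along arbitrary sequences in the random model. Let $\mathcal R$ be the span of the states visited. If the lemma fails, then
$$\text{the }\eta\text{ part of }M^t\xi\text{ tends to zero for every }\xi\in\mathcal R. \tag{8}$$
The restriction on the length of $\sigma$ causes no loss here. By the Cayley–Hamilton theorem, each state $T_k\cdots T_1M^t\xi_0$ is a linear combination of such states with $t<D$.

Let $V_k$ be the span of the increments $\xi^+-\xi$ produced by row $k$ in these runs. Set $V:=\sum_kV_k\subseteq\mathcal R$.

*Upper bound on $\dim V$.* Every element of $V$ has $g=0$ and $\mathbf 1^Tz=0$. If it also has $w=0$, then every $T_k$ fixes it, and so does $M$. By (8), it has $\eta=0$. Thus projection onto $w$ embeds $V$ in a hyperplane of $\mathbb R^{d\nu}$, and
$$\dim V\le d\nu-1.$$

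*Lower bound on $\dim V$.* Let $U_k$ and $U$ be the projections of $V_k$ and $V$ onto $\eta$. Vectors in $U_k$ are supported on the links entering $k$, so $U=\bigoplus_kU_k$.

For every initial state $\xi_0$, we have $M^t\xi_0-\xi_0\in V$. In the deterministic model this follows by telescoping. In the random model it follows from $X\mathcal R\subseteq V\subseteq\mathcal R$ and the exponential series.

By (8), the $\eta$ part of this difference tends to $f^*$. Therefore $f^*\in U$, and its restriction to the links entering $k$ belongs to $U_k$. That restriction is $\frac{\alpha}{m\Delta}(x_i^*)_{i\ne k}$, and $x^*$ is arbitrary. Each $U_k$ thus has dimension $\Delta$, so
$$\dim V\ge\Delta\nu.$$
The two bounds contradict $d\le\Delta$. ◇

On $\mathcal K$, an unsettled link may be harmless, because an error circulating around a short cycle cancels in (6). We now build a network on which this cancellation is removed.

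For $L\ge2$, take $L$ copies of $\mathcal K$, with pages $(i,\ell)$ and $\ell\in\{0,\dots,L-1\}$ read modulo $L$. Replace each link $(p,\ell)\to(q,\ell)$ by
$$(p,\ell)\to(q,\ell+1).$$
The resulting *necklace* $G_L$ has $n=\nu L$ pages, and all its in- and out-degrees equal $\Delta$. It is strongly connected because $\nu\ge3$.

Give page $(i,\ell)$ the number $(i-1)L+\ell+1$. Row $(k,\ell)$ then has the same pattern as row $k$ of $\mathcal K$. The *lift* of a selection sequence replaces each $k$ by $(k,0),\dots,(k,L-1)$. In particular, $1,\dots,\nu$ lifts to $1,\dots,n$.

Below, the degree of a Laurent polynomial means the largest absolute value of its exponents.

**Lemma 2.** In each model there are a finite set $\mathcal E\subset\mathbb C$ and a polynomial $R(\zeta,s)$, both independent of $L$, with the following properties. The polynomial is monic in $s$, of degree $r\le D$, and its coefficients are Laurent polynomials in $\zeta$. Moreover:

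1. $R(1,\cdot)$ has a root $\omega_0$ with $|\omega_0|\ge1$ in the deterministic model, and with $\operatorname{Re}\omega_0\ge0$ in the random model.
2. If $\zeta^L=1$ and $\zeta\notin\mathcal E$, every root $\omega$ of $R(\zeta,\cdot)$ satisfies, respectively,
$$|\omega|\le\rho_{\rm det}(G_L),\qquad |1+\omega/n|^n\le\rho_{\rm rnd}(G_L).$$
3. In the deterministic model, $|\mathcal E|$ and the degrees of the coefficients of $R$ are at most $B:=8D^2+1$.

*Proof. Reduction to one copy.* We may use complex data, by treating real and imaginary parts separately. For $\zeta^L=1$, the *wave* with amplitude $\xi=(g,w,\eta)\in\mathbb C^D$ is the following state of $G_L$. Page $(i,\ell)$ carries $\zeta^\ell(g_i,w_i)$, and the copy of link $i\to k$ ending at $(k,\ell)$ carries $\zeta^\ell\eta_{ki}$.

For fixed $k$, the $L$ rows $(k,\ell)$ have disjoint supports. Selecting all of them therefore produces the wave with amplitude $T_k(\zeta)\xi$, where
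$$T_k(\zeta)=T_k\quad(k\ne q),\qquad T_q(\zeta)=\Lambda^{-1}T_q\Lambda.$$
Here $\Lambda$ multiplies $(g_p,w_p)$ by $\zeta^{-1}$ and fixes the other coordinates, because row $(q,\ell)$ reads page $(p,\ell-1)$. Define $X(\zeta)$ by (7) with these matrices.

Choose the data on $G_L$ so that $x^*_{(i,\ell)}=\zeta^\ell x_i$, with $x$ from Lemma 1. The initial state is a wave whose amplitude is affine in $\zeta^{-1}$. After the lift of $\sigma$, the amplitude is a vector $\bar\xi(\zeta)$ of Laurent polynomials. It is independent of $L$, and $\bar\xi(1)=\bar\xi$.

Write $[\xi]$ for the $\eta_{qp}$ coordinate of an amplitude. Exactly one link enters copy $0$ and exactly one leaves it. Summing (6) over this copy gives
$$\sum_{i=1}^\nu(z-x^*)_{(i,0)}=(1-\zeta)[\xi]. \tag{9}$$

*Definition of $R$ and $\mathcal E$.* Write
$$\Phi(\zeta,s):=\big[(sI-X(\zeta))^{-1}\bar\xi(\zeta)\big]=\frac{P(\zeta,s)}{R(\zeta,s)}$$
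in lowest terms over the field $\mathbb C(\zeta)$, with $R$ monic in $s$. This discards the modes that do not affect (9). For some monic $\tilde R$,
$$\det(sI-X(\zeta))=R\tilde R,\qquad \big[\operatorname{adj}(sI-X(\zeta))\bar\xi(\zeta)\big]=P\tilde R. \tag{10}$$
By Gauss's lemma, $R$ and $\tilde R$ have Laurent polynomial coefficients. Division by $\tilde R$ shows that $P$ does too.

The resultant of $P$ and $R$ is a nonzero Laurent polynomial. Let $\mathcal E$ consist of its zeros and the point $1$. For nonzero $\zeta\notin\mathcal E$, every root of $R(\zeta,\cdot)$ is a pole of $\Phi(\zeta,\cdot)$.

*Proof of item 1.* In the deterministic model, $\Phi(1,s)=\sum_{t\ge0}[M^t\bar\xi]s^{-t-1}$. In the random model, $\Phi(1,\cdot)$ is the Laplace transform of $[e^{tX}\bar\xi]$. If item 1 failed, all poles would lie in the open unit disk or the open left half-plane, respectively. Then $[M^t\bar\xi]\to0$, contrary to Lemma 1.

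*Proof of item 2.* In the deterministic model, follow the lift of $\sigma$ by repeated sweeps $1,\dots,n$. This is the cyclic order with at most one restart, so it satisfies Assumption 2. After $t$ further sweeps, (9) equals $(1-\zeta)[X(\zeta)^t\bar\xi(\zeta)]$. Since $\omega$ is a pole of $\Phi(\zeta,\cdot)$,
$$\limsup_{t\to\infty}\big|[X(\zeta)^t\bar\xi(\zeta)]\big|^{1/t}\ge|\omega|.$$
As $\zeta\ne1$, the first inequality follows.

In the random model, the selection starts with the lift of $\sigma$ with positive probability. Condition on this event. Since the copies of each row have disjoint supports, the mean state after $j$ further steps is the wave with amplitude $(I+X(\zeta)/n)^j\bar\xi(\zeta)$. The generating function of its $\eta_{qp}$ coordinate is $n\Phi(\zeta,n(s-1))$, which has a pole at $1+\omega/n$. Applying (9) to the conditional mean gives the second inequality.

*Proof of item 3.* The entries of $X(\zeta)$ have degree at most $1$, and those of $\bar\xi(\zeta)$ have degree at most $D+1$. The extreme exponents of $\zeta$ add under multiplication, and the monic polynomial $\tilde R$ contains the exponent zero. By (10), the coefficients of $R$ and $P$ therefore have degree at most $2D$. Their resultant has degree at most $4D^2$, and hence at most $8D^2$ zeros. ◇

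We can now prove the main result.

**Theorem 1.** Consider a consistent rule, in the sense of Definition 1, with $d\le\Delta$ variables. In each model of Assumption 2 there is a constant $C$, depending on the rule, such that the necklaces above satisfy
$$\rho(G_L)\ge1-\frac{C}{n^2},\qquad n=(\Delta+1)L,\quad L\ge2. \tag{11}$$
Consequently, the best order of $\gamma(n)$ among consistent rules is $\Theta(n^{-2})$ for $2\le d\le\Delta$, where algorithm (5) attains it, and $\Theta(1)$ for $d\ge\Delta+1$.

*Proof.* It suffices to prove (11) for large $L$. Let $\psi(s):=|s|-1$ in the deterministic model and $\psi(s):=\operatorname{Re}s$ in the random model. Item 2 of Lemma 2, with Bernoulli's inequality in the random case, gives
$$\rho(G_L)\ge1+\psi(\omega)\quad\text{if }\zeta^L=1,\ \zeta\notin\mathcal E,\ R(\zeta,\omega)=0. \tag{12}$$

*Unstable case.* Suppose that $\psi(\omega)>0$ for a root at some point $\zeta$ of the unit circle. By continuity of the roots, the same is true on an arc. For large $L$, that arc contains an $L$th root of unity outside $\mathcal E$. Hence $\rho(G_L)>1$.

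*Remaining case.* Otherwise $\psi(\omega)\le0$ for all roots whenever $|\zeta|=1$. Item 1 then gives $\psi(\omega_0)=0$.

Let $l$ be the multiplicity of $\omega_0$, and surround it by a small circle that excludes the other roots of $R(1,\cdot)$. For small real $\theta$, exactly $l$ roots of $R(e^{\mathrm i\theta},\cdot)$ lie inside this circle. The individual roots need not be smooth in $\theta$, but their mean
$$\hat\omega(\theta)=\frac1{2\pi\mathrm i\,l}\oint s\,\frac{\partial_sR(e^{\mathrm i\theta},s)}{R(e^{\mathrm i\theta},s)}\,ds$$
is analytic.

The function $\psi$ is convex and is smooth near $\omega_0$. Thus $\psi(\hat\omega(\theta))$ is smooth, nonpositive, and zero at $\theta=0$. Its derivative vanishes there, so
$$\psi(\hat\omega(\theta))\ge-C_1\theta^2$$
for small $\theta$. By convexity, one of the $l$ roots satisfies the same bound. Take $\theta=2\pi/L$. For large $L$ we have $e^{\mathrm i\theta}\notin\mathcal E$, and (12) proves (11).

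Taking $L=\lfloor n/\nu\rfloor$ gives $\gamma(n)\le C'/n^2$ for all $n$. Propositions 1 and 2 give the matching bounds. ◇

**Remark 2.** The slow data are generic. Fix $G_L$ and, in the deterministic model, the selection sequence used above. The data whose convergence factor is below the bound (11) lie in a proper linear subspace. Thus the bound holds for almost every teleportation vector. The uniform vector is an exception on these regular networks, since it gives $z(0)=x^*$.

Accelerated averaging uses gains tuned to the network size. The next bound is uniform over all rules, so it also covers such tuning.

**Theorem 2.** There is a constant $C_\Delta$, depending only on $\Delta$, with the following property. Let $n=(\Delta+1)L$ with $L\ge2$. Every rule with $d\le\Delta$ variables that is consistent on networks with $n$ pages satisfies
$$\rho_{\rm det}(G_L)\ge1-C_\Delta/n$$
on some necklace with $n$ pages.

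*Proof.* Waves with $\zeta=1$ show that the rule is consistent on $\mathcal K$. Hence Lemmas 1 and 2 apply for the given $L$. Put
$$\tau:=\left\lfloor\frac{L}{4\pi DB(B+1)}\right\rfloor,\qquad \rho:=\rho_{\rm det}(G_L).$$
We may assume $\rho<1$ and, by enlarging $C_\Delta$, that $\tau\ge1$.

Let $W_t(\zeta)$ be the sum of the $t$th powers of the roots of $R(\zeta,\cdot)$. By Newton's identities, it is a Laurent polynomial of degree at most $Bt$. At the $L$th roots of unity outside $\mathcal E$, we have $|W_t|\le D\rho^t$. Every point of the unit circle is within angle $2\pi(B+1)/L$ of such a root.

Bernstein's inequality states that a trigonometric polynomial $W$ of degree at most $N$ satisfies $\|W'\|_\infty\le N\|W\|_\infty$. For $1\le t\le D\tau$, it gives
$$\|W_t\|_\infty\le D\rho^t+\tfrac12\|W_t\|_\infty.$$
Therefore $|W_{l\tau}(1)|\le\varepsilon:=2D\rho^\tau$ for $l=1,\dots,r$.

Suppose that $\varepsilon<1/D$, and consider the monic polynomial whose roots are the $\tau$th powers of the roots of $R(1,\cdot)$. By induction, Newton's identities bound each nonleading coefficient by $\varepsilon$ in modulus. These moduli sum to less than one, so all its roots lie in the open unit disk. This contradicts $|\omega_0|\ge1$.

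Thus $\rho^\tau\ge1/(2D^2)$, and $1-\rho\le\log(2D^2)/\tau\le C_\Delta/n$. ◇

## 5. EXAMPLES

Two examples clarify the role of the hypotheses.

**Example 1** (Exactly cyclic selection). The deterministic lower bound uses a cyclic order that is restarted once. For $\Delta\ge3$, the restart cannot be omitted.

Let page $k$ store $(z_k,y_k,b_k)$, initially $(g_k/m,0,g_k)$. When row $k$ is selected, transfer $\alpha a_{ki}y_i/m$ from $z_i$ to $z_k$ along each incoming link, and set
$$y_k^+=b_k+\alpha\sum_ia_{ki}y_i,\qquad b_k^+=0.$$
This rule is consistent. Under exactly cyclic selection, each value assigned to $y_i$ is read once by each page to which $i$ links. The sums of these values are therefore the Gauss–Seidel iterates started from zero. For $g=mv$, the argument of Proposition 1 gives $|z-x^*|_1\le2\alpha^t$ after $t$ sweeps.

Three variables thus give a size-independent rate for every $\Delta$. Keeping such a rate after one arbitrary restart requires $\Delta+1$.

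**Example 2** (Smooth nonlinear rules). Replace the maps in (2) by nonlinear maps that vanish at the origin and are differentiable there. Suppose that the algorithm is consistent. Suppose also that, on each network, it satisfies (3) in the deterministic model for all $g$ near zero, with $K$ and $\mu$ independent of $g$ and $\kappa$.

Following Olshevsky and Tsitsiklis (2011), replace $g$ by $\epsilon g$, divide by $\epsilon$, and let $\epsilon\downarrow0$ at each fixed step. The linearized rule is consistent and satisfies the same estimate (3). If $d\le\Delta$, Theorem 1 therefore gives $\mu^n\ge1-C/n^2$ on its necklaces.

## 6. CONCLUDING REMARKS

Within the class of Definition 1, the algorithm of Lagoa et al. (2017) has the optimal worst-case order in $n$ among all consistent rules with up to $\Delta$ variables per page. With $\Delta+1$ variables, the dependence on $n$ disappears.

Our lower bounds do not cover coefficients that depend on page labels, on time or on the whole graph. They also leave open the rate for uniform teleportation alone. For coefficients tuned to $n$ and $2\le d\le\Delta$, the optimal number of deterministic sweeps per digit lies between order $n$ and order $n^2$, and we have not determined it.
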